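\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cH}{\mathcal{H}_0}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\begin{center}
{\LARGE\bf Multiple testing along any search path}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An analyst carries out $K$ tests on one sample, choosing each in the light of the earlier outcomes. The general remedy is to correct for all $2^K$ paths that the search might have taken. We prove that for independent subjects and weakly dependent sub-Gaussian variables a correction by $K$ times logarithmic factors controls the familywise error. The search may be steered by $t$-tests, rank tests and the like, applied to arbitrary summaries of the subjects' records. No tree structure, normality, sample splitting or added noise is required. The underlying inequality says that one bit of information per subject is worth at most of order $\log(1/p)$ tests of level $p$. Successive subdivision attains this order. Two applications are outlined.
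\end{abstract}

\section{Introduction}

When there are very many null-hypotheses, one often tests only a few of them and lets each outcome decide where to look next. This raises two questions:\\
Q1: Must one correct for all hypotheses that the search {\em might} have reached, or only for those it {\em did} reach?\\
Q2: How freely may the search be steered?

The ``Conquer and Divide'' procedure [CaD] (Heinrich et al.~2008, Ehm et al.~2009) descends a fixed tree and leaves a branch at the first acceptance. Ehm et al.\ control its familywise error by a local Bonferroni condition, under which the levels of the descendants of a vertex share the level of that vertex; see also Meinshausen (2008) and Goeman \& Finos (2012). In a binary tree of depth $L$ the condition leaves some leaf with level at most $\alpha 2^{-L}$, although a search reaching this leaf may have made only $2L+1$ tests. The obstacle to doing better is that the data which led to a hypothesis are used again to test it. For instance, the level schedules of Bowers et al.~(2026) need $p$-values that are valid given the past of the search, and these authors leave open whether their tests have this property.

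For unrestricted searches the available corrections are exponential, too. They count the $2^K$ possible sequences of outcomes, or bound the information in them (Dwork et al.~2015, Russo \& Zou 2020), and lead to critical values of order $K^{1/2}$. Adding noise to the answers lowers this to about $K^{1/4}$ (Bassily et al.~2016). These results assume nothing about the dependence between the variables tested. In that generality a large correction is unavoidable, since $K$ looks suffice to assemble a spurious linear combination (cf.\ Freedman 1983).

The purpose of this paper is to show that the exponential cost disappears when the variables are weakly dependent. With $N$ subjects and Student tests of nominal level $p$, we bound the familywise error of any search of $K$ steps by
\[
C\,B\,d\cdot Kp\cdot\log(1/p)\,\log(N/p).
\]
Here $B$ measures the dependence, and $d$ the complexity of a single steering test; $d\le2$ for the usual univariate tests. The number of potential hypotheses does not enter. Thus the critical value is essentially $\sqrt{2\log K}$, as if the $K$ tests had been fixed in advance.

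The proof borrows from communication complexity. Shamir (2014), Braverman et al.~(2016) and Acharya et al.~(2023) show that a {\em planted} coordinate is hard to find if little is communicated about each sample. Lemma~\ref{info} is a form of their argument, which we use to show that an {\em accidentally} significant coordinate is hard to find. The approximation of a function of low Vapnik--Chervonenkis dimension by few bits is known from Kremer et al.~(1999) and Fox et al.~(2019). What is new, to our knowledge, is the resulting error control for arbitrary searches, and its sharp order. Section 2 contains the procedure and the main theorems, Section 3 a lower bound, and Section 4 two applications.

\section{The testing procedure}

The data are i.i.d.\ {\em records} $Y_1,\dots,Y_N$ of $N\ge2$ subjects, with values in a measurable space $\cY$. With each $v$ in a finite set $\cV$ of locations is associated a real variable $x_v=x_v(Y)$ with mean $\mu_v$ and variance $\sigma_v^2>0$, and the null-hypothesis $\cH(v)$: $\mu_v=0$. Write $x_{jv}=x_v(Y_j)$ and
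\[
Z_v(\mu)=\frac{\sum_j(x_{jv}-\mu)}{\{\sum_j(x_{jv}-\mu)^2\}^{1/2}},\qquad Z_v=Z_v(\mu_v)\qquad(0/0=0).
\]
The statistic $Z_v(\mu)$ is an increasing function of Student's statistic for the mean $\mu$. We assume sub-Gaussian tails and weak dependence, with constants $\gamma>0$ and $B\ge1$.

\medskip\noindent
(SG)\quad $E\exp\{(x_v-\mu_v)^2/(\gamma\sigma_v)^2\}\le2$ for every $v$.

\medskip\noindent
(WD)\quad $E\prod_v f_v(x_v)\le\prod_v\{Ef_v(x_v)^B\}^{1/B}$ for all measurable $f_v\ge0$.

\medskip\noindent
For independent variables (WD) holds with $B=1$. For jointly normal variables it holds with $B$ the largest eigenvalue of the correlation matrix (Chen et al.~2015, Theorem 1(i)). It survives transformations of the single variables. By H\"older's inequality the constants add when families are united, whatever the dependence between the families; so an $m$-dependent sequence has $B=m+1$.

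A {\em test} is any measurable map $\varphi:\cY^N\to\{0,1\}$. Single out subject $j$ and write $\varphi(y,z)$, where $y$ is the record of $j$ and $z$ collects the others. We say that $\varphi$ has {\em dimension} at most $d$ (with $d\ge1$) if, for every $j$, the class of sets
\[
\{z\in\cY^{N-1}:\varphi(y,z)=1\},\qquad y\in\cY,
\]
has Vapnik--Chervonenkis dimension at most $d$.

Suppose, for example, that $\varphi$ depends on each record through one real summary, and that its rejection region meets every line parallel to an axis in an interval or the complement of one. Then $n$ points $z$ cut the range of the summary of $y$ into at most $2n+1$ pieces, so three points cannot be shattered, and $d\le2$. This covers one- and two-sided $t$-, sign and Wilcoxon tests, and $F$-tests for fixed designs. The summary is arbitrary: it may be an average, an energy, a maximum over all of $\cV$, or the output of a classifier.

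A {\em search of length $K$} carries out at most $K$ tests, each chosen as a function of the earlier outcomes. It then selects, as a function of all outcomes, a set $S\subset\cV$ with $|S|\le K$. For fixed $K$, $d\ge2$ and a critical value $t$, the following {\em adaptive search} is of this form, with $S$ the set of locations picked.

\medskip\noindent
[AS] {\em At each of $K$ steps do one of two things, guided in any way by the outcomes so far. Either carry out an exploratory test of dimension at most $d$, at any level. Or pick a location $v$ and reject $\cH(v)$ if $|Z_v(0)|\ge t$. Report the rejections of the second kind.}

\medskip\noindent
Let $\pi_1$ be the probability that a true hypothesis is reported as rejected. Throughout, $\tail$ is the standard normal tail function, and $C$ denotes constants that depend on $\gamma$ only and may change from line to line.

\begin{theorem}\label{main}
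Assume {\em (SG)} and {\em (WD)}, and let $1\le t\le N^{1/6}$. For every search of length $K$ whose tests have dimension at most $d$,
\begin{equation}\label{bound}
P\,[\,|Z_v|\ge t\mbox{ for some }v\in S\,]\ \le\ C\,B\,d\,K\,t^2\,(t^2+\log N)\,\tail(t).
\end{equation}
In particular, this bounds the familywise error $\pi_1$ of {\em AS}, whichever hypotheses are true.
\end{theorem}

We derive this from a result on a second way of looking at data. An {\em interrogation} is a sequence of questions, of bounded length. Each question is addressed to one subject $j$ and asks in which cell of a finite measurable partition of $\cY$ the record $Y_j$ lies. The subject and the partition may depend on all earlier answers. Let $T$ be the list of answers and $H(T)$ its entropy, in natural units. Then $h=H(T)/N$ is the information extracted per subject.

\begin{theorem}\label{bits}
Assume {\em (SG)} and {\em (WD)}, and let $1\le t\le N^{1/6}$. For every interrogation and every set $S\subset\cV$ determined by $T$,
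\[
E\,\#\{v\in S:|Z_v|\ge t\}\ \le\ C\,\big(E|S|+B\,h\,t^2\big)\,\tail(t).
\]
\end{theorem}

To prepare the proof, add trivial questions so that there are exactly $\bar m$, and let $\cF_m$ be generated by the first $m$ answers. By induction on $m$, each atom of $\cF_m$ is a product set $R_1\times\dots\times R_N$. Hence the subjects are independent given $\cF_m$, and one answer changes the conditional law of at most one subject. Let $D_{jv}(m)$ be the Kullback--Leibler divergence of the conditional law of $x_{jv}$ given $\cF_m$ from its unconditional law, and put
\[
I_v=N^{-1}\sum\nolimits_jE\,D_{jv}(\bar m).
\]
By convexity of the divergence, $D_{jv}(m)$ is a submartingale. So for every stopping time $\tau\le\bar m$,
\begin{equation}\label{stop}
\sum\nolimits_jE\,D_{jv}(\tau)\le NI_v .
\end{equation}

\begin{lemma}\label{info}
{\em (a)} Under {\em (WD)} one has $\sum_vI_v\le Bh$.

\noindent
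{\em (b)} Let $g\ge b>0$ be a bounded function with $Eg(x_v)=1$ and $Ee^{s(g(x_v)-1)}\le e^{s^2\nu^2/2}$ for all real $s$. Put $W=\prod_jg(x_{jv})$. Then for every stopping time $\tau\le\bar m$ and every $G\in\cF_\tau$,
\[
E[W\one_G]\le2P[G]+2N\nu^2I_v/b .
\]
\end{lemma}

\noindent
{\em Proof.} (a) Fix an atom $R_1\times\dots\times R_N$ of $\cF_{\bar m}$ of positive probability, and a subject $j$. Put $q_j=P[Y_j\in R_j]$, let $E'$ denote expectation given $Y_j\in R_j$, and let $r_v$ be the density of the conditional law of $x_{jv}$ with respect to its unconditional law. By Jensen's inequality and (WD),
\[
\frac1B\sum_vD_{jv}(\bar m)+\log q_j
=E'\log\Big(q_j\prod_vr_v(x_{jv})^{1/B}\Big)
\le\log E\prod_vr_v(x_{jv})^{1/B}\le0 .
\]
The atom has probability $\prod_jq_j$. Summing over $j$ and averaging over the atoms gives $N\sum_vI_v\le BH(T)$.

(b) Put $\ell_j=E[g(x_{jv})\mid\cF_\tau]$. By conditional independence, $W_\tau:=E[W\mid\cF_\tau]=\prod_j\ell_j$. The function $\psi(u)=u-1-\log u\ge0$ satisfies $u\le2+2\psi(u)$ for $u>0$, and $\psi(u)\le(u-1)^2/(2b)$ for $u\ge b$. Since $W_\tau$ and all $\ell_j$ have mean one,
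\[
E\psi(W_\tau)=-E\log W_\tau=\sum\nolimits_jE\psi(\ell_j)\le\sum\nolimits_jE(\ell_j-1)^2/(2b).
\]
The variational formula for the divergence gives $s(\ell_j-1)\le D_{jv}(\tau)+s^2\nu^2/2$ for all $s$, whence $(\ell_j-1)^2\le2\nu^2D_{jv}(\tau)$. By (\ref{stop}), $E\psi(W_\tau)\le N\nu^2I_v/b$. Finally, $E[W\one_G]=E[W_\tau\one_G]\le2P[G]+2E\psi(W_\tau)$. \qed

\bigskip\noindent
{\em Proof of Theorem \ref{bits}.} By Lemma \ref{info}(a), and since $x_v$ may be replaced by $-x_v$, it suffices to show for each fixed $v$ that
\begin{equation}\label{one}
P[v\in S,\ Z_v\ge t]\le C\,\tail(t)\,A_v,\qquad A_v:=P[v\in S]+t^2I_v .
\end{equation}
Put $\xi_j=(x_{jv}-\mu_v)/\sigma_v$, $\lambda=t/\sqrt N\le1$ and $u_j=\lambda\xi_j$.

\medskip\noindent
{\em Step 1: reduction to bounded terms.} We truncate, as is customary for self-normalized sums (cf.\ Jing et al.~2003). Let $c(u)=\max(-1,\min(u,1))$ and
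\[
f_0(u)=\one\{u>1\},\qquad f_1(u)=c(u)+f_0(u),\qquad
f_2(u)=\begin{cases}c(u)-c(u)^2,&u\le1/2,\\ 1,&u>1/2.\end{cases}
\]
We claim that $Z_v\ge t$ implies at least one of
\begin{equation}\label{three}
\sum\nolimits_jf_0(u_j)\ge t^2,\qquad\sum\nolimits_jf_1(u_j)\ge t^2,\qquad\sum\nolimits_jf_2(u_j)\ge0 .
\end{equation}
Write $c_j=c(u_j)$, $e_j=(u_j-1)_+$ and $k=\sum_jf_0(u_j)$, and let $\|\cdot\|$ be the Euclidean norm. We may assume $k<t^2$. We have $u_j\le c_j+e_j$, $u_j^2\ge c_j^2+e_j^2$ and $\sum_je_j\le\sqrt k\,\|e\|$. Thus $\sum_ju_j\ge t\|u\|$ and the Cauchy--Schwarz inequality give
\[
\sum\nolimits_jc_j\ \ge\ t\sqrt{\|c\|^2+\|e\|^2}-\sqrt k\,\|e\|\ \ge\ \sqrt{t^2-k}\,\|c\|
\ \ge\ (t-k/t)\min(\|c\|,t)\ \ge\ \min(\|c\|^2,t^2)-k .
\]
If $\|c\|\ge t$, this is the second inequality in (\ref{three}). Otherwise it implies the third, because $f_2\ge c-c^2+f_0$.

For $i=0,1,2$ and all real $u$ one has $|f_i(u)|\le2\min(|u|,1)$. By Taylor's formula for $|u|\le1/2$, and by boundedness elsewhere,
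\[
e^{f_0(u)}\le1+C|u|^3,\quad e^{f_1(u)}\le1+u+\tfrac12u^2+C|u|^3,\quad e^{f_2(u)}\le1+u-\tfrac12u^2+C|u|^3 .
\]
Put $M_i=Ee^{f_i(u_1)}$. Since $Eu_1=0$, $NEu_1^2=t^2$ and $NE|u_1|^3\le Ct^3/\sqrt N\le C$, we get $M_0^N\le C$, $M_1^N\le Ce^{t^2/2}$ and $M_2^N\le Ce^{-t^2/2}$. Let $W^{(i)}=\prod_je^{f_i(u_j)}/M_i$. By (\ref{three}), $Z_v\ge t$ implies at least one of
\begin{equation}\label{W}
W^{(0)}\ge e^{t^2}/C,\qquad W^{(1)}\ge e^{t^2/2}/C,\qquad W^{(2)}\ge e^{t^2/2}/C .
\end{equation}
Each factor $g=e^{f_i(u_j)}/M_i$ has mean one and satisfies $e^{-4}\le g\le e^4$ and $|g-1|\le C\lambda(1+|\xi_j|)$. By (SG) it obeys the hypothesis of Lemma \ref{info}(b) with $\nu=C\lambda$. Hence
\begin{equation}\label{tilt}
E[W^{(i)}\one_G]\le2P[G]+Ct^2I_v\qquad(G\in\cF_\tau).
\end{equation}
Taking $\tau=\bar m$ and $G=\{v\in S\}$, Markov's inequality bounds the contribution of the first event in (\ref{W}) by $Ce^{-t^2}A_v\le C\tail(t)A_v$. For the other two events we must gain a factor $1/t$ over Markov's inequality.

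\medskip\noindent
{\em Step 2: stopping while half of the subjects are undisturbed.} We have $E(\xi_1)_+=E(\xi_1)_-\ge1/(2E|\xi_1|^3)$ and $E\xi_1^2=1$. By the Cauchy--Schwarz inequality there is therefore an $a\in(0,1]$, depending only on $\gamma$, with $P[\xi_1\le0]\ge a$ and $P[\xi_1\ge a]\ge a$. Call subject $j$ {\em disturbed} at time $m$ if $D_{jv}(m)>a^2/2$. Let $G_1$ be the event that at some time $\lceil N/2\rceil$ subjects are disturbed. Let $\tau$ be the first such time, and $\tau=\bar m$ if there is none. The number of disturbed subjects starts at zero and changes by at most one per question. So at least $\lfloor N/2\rfloor$ subjects are undisturbed at time $\tau$.

By (\ref{stop}) and Markov's inequality, $P[G_1]\le4I_v/a^2$. The event $G=G_1\cup\{v\in S\}$ belongs to $\cF_\tau$, because $\tau=\bar m$ outside $G_1$. Thus (\ref{tilt}) gives, for $W=W^{(1)}$ or $W^{(2)}$ and $W_\tau=E[W\mid\cF_\tau]$,
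\begin{equation}\label{WG}
E[W_\tau\one_G]\le CA_v .
\end{equation}

\medskip\noindent
{\em Step 3: anticoncentration.} Fix an atom of $\cF_\tau$. Let $\widetilde P$ be the conditional law on this atom, reweighted by $W/W_\tau$. Under $\widetilde P$ the subjects are independent, and each has a density of at least $e^{-4}$ with respect to its conditional law. For an undisturbed $j$, Pinsker's inequality shows that $\{\xi_j\le0\}$ and $\{\xi_j\ge a\}$ have conditional probabilities at least $a/2$, hence $\widetilde P$-probabilities at least $e^{-4}a/2$. For $i=1,2$ we have $f_i(u_j)\le0$ on the first event and $f_i(u_j)\ge\lambda a/2$ on the second.

Write $Q(X;r)=\sup_y\widetilde P[y\le X\le y+r]$. The Kolmogorov--Rogozin inequality (Rogozin 1961) states that for independent $X_j$ and $0<r\le1$,
\[
Q\Big(\sum\nolimits_jX_j;1\Big)\le C_0\,r^{-1}\Big\{\sum\nolimits_j\big(1-Q(X_j;r)\big)\Big\}^{-1/2}
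\]
with an absolute constant $C_0$. With $X_j=f_i(u_j)$ and $r=\lambda a/3$ it yields $Q(\log W;1)\le C/(\lambda\sqrt N)=C/t$. Consequently, for every $\Lambda>0$,
\[
P[W\ge\Lambda\mid\cF_\tau]=W_\tau\,\widetilde E\big[W^{-1}\one\{W\ge\Lambda\}\big]
\le\frac{W_\tau}{\Lambda}\sum_{n\ge0}e^{-n}Q(\log W;1)\le\frac{CW_\tau}{t\Lambda}.
\]
Together with (\ref{WG}) this gives $P[v\in S,\ W\ge\Lambda]\le CA_v/(t\Lambda)$. Take $\Lambda=e^{t^2/2}/C$ as in (\ref{W}). Since $e^{-t^2/2}/t\le C\tail(t)$ for $t\ge1$, we obtain (\ref{one}). \qed

\bigskip
The outcome of a test couples the subjects, so Theorem \ref{bits} does not apply to a search directly. The next lemma restores their independence by revealing somewhat more than the outcome.

\begin{lemma}\label{sim}
Let $Y_1,\dots,Y_N$ be independent with arbitrary laws, let $\varphi$ have dimension at most $d$, and let $0<\varepsilon<1$. For each $j$ there is a measurable partition of $\cY$ into at most $M=e(d+1)(2e/\varepsilon)^d$ cells, and there is a function $\widehat\varphi$ of the cells containing $Y_1,\dots,Y_N$, such that $P[\widehat\varphi\ne\varphi]\le2N\varepsilon$.
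\end{lemma}

\noindent
{\em Proof.} Let $Y_{-j}$ denote the records other than $Y_j$, and put $\rho_j(y,y')=P[\varphi(y,Y_{-j})\ne\varphi(y',Y_{-j})]$. By Haussler (1995, Corollary 1), a class of Vapnik--Chervonenkis dimension at most $d$ contains at most $M$ sets whose pairwise symmetric differences have probability greater than $\varepsilon$, under any probability measure. So $\cY$ is covered by at most $M$ closed $\rho_j$-balls of radius $\varepsilon$. These are measurable by Fubini's theorem. Making them disjoint gives cells of $\rho_j$-diameter at most $2\varepsilon$.

Independently for each $j$, draw $Y_j'$ from the law of $Y_j$ conditioned on the cell containing $Y_j$. Replace the $Y_j$ by the $Y_j'$ one at a time. At the $j$-th replacement the other $N-1$ arguments have the law of $Y_{-j}$ and are independent of $(Y_j,Y_j')$. So $\varphi$ changes with probability $E\rho_j(Y_j,Y_j')\le2\varepsilon$. Now let $q$ be the conditional probability of $\varphi=1$ given all $N$ cells, and put $\widehat\varphi=\one\{q\ge1/2\}$. Then
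\[
P[\widehat\varphi\ne\varphi]=E\min(q,1-q)\le2E\,q(1-q)=P[\varphi(Y_1,\dots,Y_N)\ne\varphi(Y_1',\dots,Y_N')]\le2N\varepsilon .
\]
This proves the lemma. \qed

\bigskip\noindent
{\em Proof of Theorem \ref{main}.} We imitate the search by an interrogation in at most $K$ rounds. Suppose that the outcomes imitated so far call for the test $\varphi$. Given the answers so far, the subjects are independent. Apply Lemma \ref{sim} to their conditional laws, ask each subject for its cell, and use $\widehat\varphi$ as the next outcome. (This construction depends on the unknown distribution, but it is only needed in the proof.)

Each round errs with conditional probability at most $2N\varepsilon$. If no round errs, the imitation selects the same set as the search. The list of answers takes at most $M^{NK}$ values, so $h\le K\log M$. By Theorem \ref{bits}, the left-hand side of (\ref{bound}) is at most
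\[
2NK\varepsilon+CK\,(1+Bt^2\log M)\,\tail(t).
\]
Choose $\varepsilon=\tail(t)/N$. Then $\log M\le Cd\,(t^2+\log N)$, and (\ref{bound}) follows. For a true hypothesis $Z_v(0)=Z_v$, which gives the claim about $\pi_1$. \qed

\bigskip\noindent
{\bf Remarks.} Since (\ref{bound}) concerns all selected locations, the Student intervals $\{\mu:|Z_v(\mu)|<t\}$, $v\in S$, have simultaneous coverage. Randomized searches are covered by conditioning on the randomization. Reading $b$ binary digits of a $p$-value counts as $b$ tests. Some condition on the dimension is needed: a search that may ask whether the smallest $p$-value of a block is below a given level can locate the extreme one among exponentially many by bisection. The theorem is of little use if the variables share a strong common factor, because $B$ is then of the order of $|\cV|$.

We have not tried to make $C$ small, but for bounded variables there is an explicit version without (SG) and without any restriction on $N$. Let $|x_v|\le1$, $0<\lambda<1$ and $W_v=\prod_j(1+\lambda x_{jv})$. If $\mu_v=0$, Hoeffding's lemma shows that Lemma \ref{info}(b) applies with $b=1-\lambda$ and $\nu=\lambda$. Markov's inequality and the imitation above then give, for any search as in Theorem \ref{main}, any $\Lambda>0$ and any $0<\varepsilon<1$,
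\[
P\,[\,W_v\ge\Lambda\mbox{ for some }v\in S\mbox{ with }\mu_v=0\,]\le\frac{2K}{\Lambda}\Big(1+\frac{N\lambda^2B\log M}{1-\lambda}\Big)+2NK\varepsilon .
\]

\medskip
The number of steps need not be fixed beforehand. For $i=0,1,\dots$ let $t^{(i)}\in[1,N^{1/6}]$ be such that the right-hand side of (\ref{bound}), with $K=2^i$, is at most $\alpha/((i+1)(i+2))$. If there is no such value, put $t^{(i)}=\infty$. The {\em open-ended} version of AS uses at step $k$ the critical value $t_k=t^{(i)}$, where $i=\lceil\log_2k\rceil$. Since $\tail(t)\le e^{-t^2/2}$, one can take
\begin{equation}\label{crit}
t_k^2=2\log(Bdk/\alpha)+O\big(\log\log(BdkN/\alpha)\big)
\end{equation}
as long as this is at most $N^{1/3}$.

\begin{corollary}\label{open}
Under {\em (SG)} and {\em (WD)} the open-ended procedure satisfies $\pi_1\le\alpha$.
\end{corollary}

\noindent
{\em Proof.} Apply Theorem \ref{main} to the first $2^i$ steps, with $S$ the set of locations picked at steps $k$ with $\lceil\log_2k\rceil=i$. Then sum over $i$. \qed

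\section{A lower bound}

One cannot simply divide $\alpha$ by the number of tests performed. The factor $t^2$ is needed even for independent normal variables, and the search that shows this is CaD itself.

\begin{proposition}\label{lower}
There are absolute constants $\kappa>0$ and $t_0$ with the following property. For $t_0\le t\le N^{1/6}$ and $K\ge t^2$ there are a family of independent standard normal variables $x_v$ and a search of length $K$, using only sign tests, such that
\[
P\,[\,Z_v\ge t\mbox{ for some }v\in S\,]\ \ge\ \kappa\,\min\{1,\,Kt^2\,\tail(t)\}.
\]
\end{proposition}

\noindent
{\em Proof.} Put $\theta_i=\sqrt{A2^i}/8$, where the absolute constant $A\ge4$ is so large that
\begin{equation}\label{A}
\sum\nolimits_{i\ge0}2^{i+1}e^{-\theta_i^2/2}\le1/10 .
\end{equation}
We take $t_0$ large in terms of $A$. Define $L$ by $2^L\le t^2/A<2^{L+1}$, and consider a binary tree of depth $L$ whose leaves carry independent standard normal variables. For a vertex $w$ in layer $i$ (the root has $i=0$), let $s_{jw}$ be the sum of $x_{jv}$ over the $2^{L-i}$ leaves below $w$. The test at $w$ rejects if
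\[
U_w:=N^{-1/2}\sum\nolimits_j\operatorname{sign}(s_{jw})\ge\theta_i .
\]
Start at the root, test both descendants of each rejected vertex, and select the rejected leaves. By Hoeffding's inequality and (\ref{A}), the expected number of tests is at most 2.

Fix a leaf $v$. We may write $x_{jv}=\bar x+\eta_j-\bar\eta$, where $\bar x\sim N(0,1/N)$, the $\eta_j$ are i.i.d.\ standard normal and independent of $\bar x$, and $\bar\eta$ is their average. Put $\lambda=t/\sqrt N$, and let $U_w'$ be $U_w$ computed with $\eta_j+\lambda/2$ in place of $x_{jv}$. Consider the events
\[
E_1:\ \sum\nolimits_j(\eta_j-\bar\eta)^2\le N-t^2,\qquad E_2:\ \bar\eta\le\lambda/2,\qquad
E_3:\ U_w'\ge\theta_i\mbox{ all along the path to }v .
\]
As $t^2\le N^{1/3}$ and $N\ge t_0^6$, the central limit theorem gives $P[E_1]\ge0.4$ for large $t_0$. Also $P[E_2]\ge0.9$. For $0\le\delta\le1/2$ one has $1-2\tail(\delta)\ge\delta/2$. Hence $EU_w'\ge t\,2^{(i-L)/2}/4\ge2\theta_i$ for the vertex $w$ in layer $i$ of the path, and $P[E_3]\ge0.9$ by Hoeffding's inequality and (\ref{A}).

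These three events are independent of $\{\bar x\ge\lambda\}$, which has probability $\tail(t)$. Suppose that all four occur. Then $Z_v\ge t$ by $E_1$. By $E_2$ we have $U_w\ge U'_w$ along the path, so $v$ is selected by $E_3$. Thus $P[v\mbox{ is selected},\ Z_v\ge t]\ge\tail(t)/5$.

The events $\{Z_v\ge t\}$ for different leaves are independent. Each has probability at most $e^{-t^2/2}$, by Hoeffding's inequality given the $|x_{jv}|$. Let $q$ be the probability of {\em success}, meaning that some selected leaf has $Z_v\ge t$. For large $t_0$, inclusion--exclusion gives
\[
\tfrac14\ \ge\ 2^Le^{-t^2/2}\ \ge\ q\ \ge\ 2^L\,\tail(t)/5-4^Le^{-t^2}\ \ge\ t^2\,\tail(t)/(20A).
\]

Now search $n=\min\{\lfloor K/16\rfloor,\lfloor1/(4q)\rfloor\}\ge1$ independent copies of the tree in turn, stopping after $K$ tests. One tree has at most $K/2$ vertices. For any given tree, the probability that its predecessors have had a success, or have needed more than $K/2$ tests, is at most $nq+4n/K\le1/2$. If neither happens, the given tree is searched completely and yields the first success with probability $q$. The probability of a success is therefore at least $nq/2$. \qed

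\medskip
A sign test is evaluated by asking each subject for one bit. So this search is also an interrogation with $h\le K\log2$ and $|S|\le K$. It follows that Theorem \ref{bits} is sharp up to a constant for $B=1$. In Theorem \ref{main} a gap of a factor $t^2+\log N$ remains; we do not know whether it can be closed.

\section{Two possible applications}

\noindent
{\bf Zooming in on EEG effects.}
Let each record be the time series of one subject. Let $\cV$ be a binary tree of time intervals of depth $L$, with $x_v$ the average over interval $v$. Suppose that the noise is stationary and Gaussian, and that the ratio of the maximum to the minimum of its spectral density is $B_0$. The intervals of one layer are disjoint, so their correlation matrix has largest eigenvalue at most $B_0$. Hence (WD) holds with $B=(L+1)B_0$.

CaD with the critical values (\ref{crit}) is then valid by Corollary \ref{open}. If it rejects $s$ hypotheses, it makes at most $2s+1$ tests. For a search that follows a single path to the bottom, and for fixed $\alpha$ and $B_0$, the squared critical values are of order $\log L+\log\log N$. An even local Bonferroni split requires about $2L\log2$ at the bottom. Moreover, the analyst need not stop at an acceptance. Ehm et al.~(2009) point out that effects may average out over long intervals, ending the search too early. Here one may pass such an interval on the strength of an exploratory test of the subjects' energies or peak amplitudes, or return to it later. Each such test counts as one more step.

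\medskip\noindent
{\bf Wavelet coefficients chosen by a learning algorithm.}
Let the $x_v$ be the coefficients of a subject's curve in an orthonormal wavelet basis. For the noise just described, (WD) holds with $B=B_0$. Suppose that a program with $b$ bits of memory reads the curves one at a time, makes $r$ passes, and then names $K$ coefficients on the basis of its final memory. Asking each subject for the next memory state turns this into an interrogation with $h\le rb\log2$, whatever the program computes. By Theorem \ref{bits}, the named coefficients may be thresholded on the same data with familywise error at most $\alpha$, using $|Z_v(0)|\ge t$ with
\[
t^2=2\log\Gamma+O\big(1+\log\log(3\Gamma)\big),\qquad\Gamma=(K+B_0rb)/\alpha,
\]
provided this is at most $N^{1/3}$. A union bound over the final memory states would require $t^2$ of order $b$.

\section*{References}

\begin{list}{}{\itemsep0mm\parsep1mm\leftmargin7mm\itemindent-7mm}

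\item {\sc Acharya, J., Canonne, C.~L., Sun, Z.~\& Tyagi, H.}~(2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. {\em Adv.~Neural Inf.~Process.~Syst.} {\bf 36}.

\item {\sc Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U.~\& Ullman, J.}~(2016). Algorithmic stability for adaptive data analysis. {\em Proc.~48th ACM Symp.~Theory Comput.}, 1046--1059.

\item {\sc Bowers, J., Kim, D.~\& Chen, N.}~(2026). Detecting where effects occur by testing hypotheses in order. arXiv:2602.21068, version with the correction notice of August 2026.

\item {\sc Braverman, M., Garg, A., Ma, T., Nguyen, H.~L.~\& Woodruff, D.~P.}~(2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. {\em Proc.~48th ACM Symp.~Theory Comput.}, 1011--1020.

\item {\sc Chen, W.-K., Dafnis, N.~\& Paouris, G.}~(2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\em Adv.~Math.} {\bf 280}, 643--689.

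\item {\sc Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O.~\& Roth, A.}~(2015). Generalization in adaptive data analysis and holdout reuse. {\em Adv.~Neural Inf.~Process.~Syst.} {\bf 28}.

\item {\sc Ehm, W., Kornmeier, J.~\& Heinrich, S.}~(2009). Multiple testing via successive subdivision. arXiv:0902.2296.

\item {\sc Fox, J., Pach, J.~\& Suk, A.}~(2019). Erd\H{o}s--Hajnal conjecture for graphs with bounded VC-dimension. {\em Discrete Comput.~Geom.} {\bf 61}, 809--829.

\item {\sc Freedman, D.~A.}~(1983). A note on screening regression equations. {\em Amer.~Statist.} {\bf 37}, 152--155.

\item {\sc Goeman, J.~J.~\& Finos, L.}~(2012). The inheritance procedure: multiple testing of tree-structured hypotheses. {\em Stat.~Appl.~Genet.~Mol.~Biol.} {\bf 11}, Issue 1.

\item {\sc Haussler, D.}~(1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. {\em J.~Combin.~Theory} A {\bf 69}, 217--232.

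\item {\sc Heinrich, S.~P., Bach, M.~\& Kornmeier, J.}~(2008). Conquer and Divide: A novel approach to spatiotemporal significance testing that accounts for alpha error inflation. {\em Neuroimage} {\bf 41} Suppl.~1, S159.

\item {\sc Jing, B.-Y., Shao, Q.-M.~\& Wang, Q.}~(2003). Self-normalized Cram\'er-type large deviations for independent random variables. {\em Ann.~Probab.} {\bf 31}, 2167--2215.

\item {\sc Kremer, I., Nisan, N.~\& Ron, D.}~(1999). On randomized one-round communication complexity. {\em Comput.~Complexity} {\bf 8}, 21--49.

\item {\sc Meinshausen, N.}~(2008). Hierarchical testing of variable importance. {\em Biometrika} {\bf 95}, 265--278.

\item {\sc Rogozin, B.~A.}~(1961). An estimate for concentration functions. {\em Theory Probab.~Appl.} {\bf 6}, 94--97.

\item {\sc Russo, D.~\& Zou, J.}~(2020). How much does your data exploration overfit? Controlling bias via information usage. {\em IEEE Trans.~Inform.~Theory} {\bf 66}, 302--323.

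\item {\sc Shamir, O.}~(2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. {\em Adv.~Neural Inf.~Process.~Syst.} {\bf 27}.

\end{list}

\end{document}
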